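# Exact Gibbs Sampling Under an Improper Gaussian Posterior: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian linear model with known variance and rank deficient design matrix $X$, a flat prior gives an improper posterior. Let $L$, assumed invertible, be the lower triangular part of $X^TX$. Gelfand and Sahu (1999) found that, if $L^{-1}$ is a generalized inverse of $X^TX$, the sequential Gibbs sampler diverges and yet samples the estimable functions exactly. We give a short, self-contained proof. One sweep of the sampler and the embedded posterior are each described by a normal distribution, and a single matrix multiplication removes every term in which the two differ. Divergence is shown by exhibiting a random walk. No limit of posterior covariance matrices is taken, and no Markov chain convergence theory is needed.

KEY WORDS AND PHRASES: Embedded posterior; Estimability; Gauss–Seidel iteration; Generalized inverse; Random walk.

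## 1 Introduction

Linear models are often written with more parameters than the data can identify. Under a flat prior the posterior then fails to integrate, but the full conditional distributions usually remain proper, so a Gibbs sampler can still be run. One would like to know what its output means.

Our subject is the main result of Gelfand and Sahu (1999), their Theorem 3. We write GS for that paper and follow the numbering of its September 1998 version. The theorem concerns a Gaussian model with known variance whose design satisfies a generalized inverse condition. It says that, in the limit of a flat prior, the chain for the full parameter diverges while the estimable functions are drawn exactly from their embedded posterior.

The proof in GS, the only one we know for the general statement, begins with a proper prior. It takes from Roberts and Sahu (1997) a formula for the transition kernel in terms of the posterior covariance matrix, and then lets the prior variance grow. The difficulty is that this covariance matrix has no finite limit. We avoid the matrix altogether by writing the sampler and the posterior on the scale of the normal equations, where they can be compared at sight.

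Section 2 describes the embedded posterior and Section 3 the sampler, each by one normal distribution. Section 4 gives the theorem and its proof, relates them to earlier work and closes with an example. A summary follows.

## 2 The Embedded Posterior

Let $\mathbf y\sim N(X\boldsymbol\beta,I)$, where $X$ is $n\times p$ of rank $r<p$. The data $\mathbf y$ are fixed throughout. Write $Q=X^TX=L-U$, where $L$ is the lower triangular part of $Q$, including its diagonal $D$. Since $Q$ is symmetric,

$$Q=D-U-U^T .$$

We assume that $X$ has no zero column. This says that $D$ is positive definite or, equivalently, that $L^{-1}$ exists, as the theorem of GS presupposes.

Let the rows of the $r\times p$ matrix $X_1$ be a basis for the row space of $X$. Then $X=VX_1$ with $V$ of full column rank, and $X$, $X_1$ and $Q$ have the same null space. The likelihood depends on $\boldsymbol\beta$ only through $\boldsymbol\delta=X_1\boldsymbol\beta$. Under a flat prior, the *embedded posterior* defined in equation (11) of GS is the normalized likelihood

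$$f(\boldsymbol\delta\mid\mathbf y)\propto\exp\{-\|\mathbf y-V\boldsymbol\delta\|^2/2\}.$$

With $G=V^TV$, this is the $N(G^{-1}V^T\mathbf y,\,G^{-1})$ density.

Let $\boldsymbol\beta^*$ be any random vector such that $X_1\boldsymbol\beta^*$ has this density; one exists because $X_1$ has a right inverse. Since $Q\boldsymbol\beta^*=X_1^TG\,(X_1\boldsymbol\beta^*)$, the vector $Q\boldsymbol\beta^*$ is (singular) normal with mean $X^T\mathbf y$ and covariance $Q$. That is,

$$Q\boldsymbol\beta^*\sim N\big(X^T\mathbf y,\;D-U-U^T\big).\tag{1}$$

## 3 The Gibbs Sampler

Give $\boldsymbol\beta$ the prior $N(\mathbf 0,\tau^2I)$ and put $\lambda=1/\tau^2$. The full conditional distribution of $\beta_j$ is normal, with precision $q_{jj}+\lambda$ and mean

$$\Big\{(X^T\mathbf y)_j-\sum_{k\ne j}q_{jk}\beta_k\Big\}\Big/(q_{jj}+\lambda).$$

The sequential sampler updates $\beta_1,\dots,\beta_p$ in turn, using new values for $k<j$ and old values for $k>j$. Clearing denominators and stacking the $p$ updates gives

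$$(L+\lambda I)\boldsymbol\beta^{(t+1)}=U\boldsymbol\beta^{(t)}+X^T\mathbf y+(D+\lambda I)^{1/2}\mathbf z^{(t+1)},\tag{2}$$

where the $\mathbf z^{(t)}$ are independent $N(\mathbf 0,I)$ vectors, independent of $\boldsymbol\beta^{(0)}$.

For fixed $\boldsymbol\beta^{(0)}$ and $\mathbf z$'s, every iterate is continuous in $\lambda\ge0$, because $L+\lambda I$ is invertible there. So, as $\tau^2\to\infty$, each iterate converges to that of the chain (2) with $\lambda=0$. We call this chain the *limiting sampler*. It is the Gibbs sampler for the flat prior, and it satisfies

$$L\boldsymbol\beta^{(t+1)}\mid\boldsymbol\beta^{(0)},\dots,\boldsymbol\beta^{(t)}\;\sim\;N\big(X^T\mathbf y+U\boldsymbol\beta^{(t)},\;D\big).\tag{3}$$

## 4 Exact Sampling and Divergence

### 4.1 Theoretical Results

The right sides of (1) and (3) differ only by terms involving $U$ or its transpose. The condition of GS is just what is needed to remove those terms.

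**Theorem 1 (Gelfand and Sahu).** *Let $\mathbf y\sim N(X\boldsymbol\beta,I)$, where $X$ has rank $r<p$ and no zero column, and suppose that*

$$QL^{-1}Q=Q.\tag{4}$$

*Then the limiting sampler, started from any initial distribution, has the following properties.*

*(a) The iterates $\boldsymbol\delta^{(t)}=X_1\boldsymbol\beta^{(t)}$, $t\ge1$, are independent, each with density $f(\boldsymbol\delta\mid\mathbf y)$.*

*(b) The full chain diverges: $\Pr(\|\boldsymbol\beta^{(t)}\|\le M)\to0$ as $t\to\infty$, for every $M$. In particular, it has no stationary probability distribution.*

**Proof:** (a) By (4), $QL^{-1}U=QL^{-1}(L-Q)=0$. As $Q$ and $X_1$ have the same null space, the matrix $K=X_1L^{-1}$ satisfies

$$KU=0,\qquad\text{and hence}\qquad KQ=KL=X_1 .$$

Multiply (1) and (3) by $K$. The left sides become $X_1\boldsymbol\beta^*$ and $\boldsymbol\delta^{(t+1)}$. Since $KU=0$ and $U^TK^T=0$, both right sides become $N(KX^T\mathbf y,\,KDK^T)$. Thus, given the whole past, $\boldsymbol\delta^{(t+1)}$ has the distribution of $X_1\boldsymbol\beta^*$, which is $f(\boldsymbol\delta\mid\mathbf y)$.

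(b) Take $\mathbf v\ne\mathbf 0$ with $X\mathbf v=\mathbf 0$. Then $\mathbf v^TX^T\mathbf y=0$ and $\mathbf v^TU=\mathbf v^TL$. Multiplying (3) by $\mathbf v^T$ shows that $\mathbf v^TL\boldsymbol\beta^{(t)}$ is a random walk with independent $N(0,s^2)$ steps, where $s^2=\mathbf v^TD\mathbf v>0$. Whatever its start, at time $t$ it lies in a given interval of length $\ell$ with probability at most $\ell/(2\pi ts^2)^{1/2}$, which tends to zero. The event $\|\boldsymbol\beta^{(t)}\|\le M$ confines the walk to a fixed bounded interval, so the claim follows. □

Note that (b) makes no use of (4), whereas (a) cannot hold without it. Indeed, by (3), the mean of $\boldsymbol\delta^{(1)}$ given $\boldsymbol\beta^{(0)}$ is $KX^T\mathbf y+KU\boldsymbol\beta^{(0)}$. If this is free of $\boldsymbol\beta^{(0)}$, then $KU=0$, so $QL^{-1}U=0$, which is (4).

Divergence as $\tau^2\to\infty$ can be read in two other ways, and the same vector $\mathbf v$ settles both. First, the stationary distributions escape to infinity. The posterior covariance $\Sigma_{\tau^2}=(Q+\lambda I)^{-1}$ satisfies

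$$\Sigma_{\tau^2}\mathbf v=\tau^2\mathbf v,\tag{5}$$

so $\mathbf v^T\boldsymbol\beta\mid\mathbf y\sim N(0,\tau^2\|\mathbf v\|^2)$. Second, the spectral radius of $B_{\tau^2}=(L+\lambda I)^{-1}U$, which is the convergence rate of Roberts and Sahu (1997), tends to one. For $B_{\tau^2}$ converges to $B=L^{-1}U=I-L^{-1}Q$, and we have $B\mathbf v=\mathbf v$ and $B-B^2=L^{-1}QL^{-1}U=0$.

The extensions mentioned in GS need nothing further. For errors with a known positive definite covariance $S$, replace $(X,\mathbf y)$ by $(S^{-1/2}X,S^{-1/2}\mathbf y)$ throughout, including in (4). A prior $N(\mathbf 0,\tau^2\Lambda)$, with $\Lambda$ positive definite, changes (2) only by terms that vanish with $\lambda$, so it has the same limiting sampler.

We end this subsection with the relation to earlier work. The view of the Gaussian Gibbs sampler as a noisy Gauss–Seidel iteration, as in (2), goes back to Adler (1981), Goodman and Sokal (1989) and Barone and Frigessi (1990). Fox and Parker (2017) develop it for general splittings of a positive definite precision matrix. Their formula for the noise covariance, here $D=L^T+U$, is equivalent to the decomposition of $Q$ used in (1). Hobert and Casella (1996) discuss the failure of positive recurrence under improper posteriors. Lindqvist and Taraldsen (2018) examine the special case $y\sim N(\theta_1+\theta_2,1)$, where exactness can be read from a single full conditional. They question whether the embedded posterior should be regarded as a conditional distribution; Theorem 1 does not depend on that interpretation.

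The observation that (4) is equivalent to $XL^{-1}U=0$ belongs to GS, and the first line of our proof rederives what we need of it. From there, GS work with the conditional covariance

$$X_1\big(\Sigma_{\tau^2}-B_{\tau^2}\Sigma_{\tau^2}B_{\tau^2}^T\big)X_1^T$$

and substitute $L^{-1}$ for the limit of $\Sigma_{\tau^2}$. By (5), that limit does not exist. The step can be repaired by showing that $X_1B_{\tau^2}$ vanishes fast enough to offset the growth of $\Sigma_{\tau^2}$, and by finding separately the limits of $X_1\Sigma_{\tau^2}X_1^T$ and of the posterior mean. Our contribution is the comparison of (1) with (3), which replaces the kernel formula and all of these limit calculations.

### 4.2 An Example

Take the one-way layout used in GS, $y_i=\mu+\alpha_i+\epsilon_i$, $i=1,\dots,n$, with independent standard normal errors and a flat prior. Update $\mu$ first. With primes marking new values and $z_0,\dots,z_n$ independent standard normal variables, one sweep is

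$$\mu'=\bar y-\bar\alpha+z_0/\sqrt n,\qquad \alpha_i'=y_i-\mu'+z_i .$$

Here $X_1=X=(\mathbf 1,\,I)$ consists of the last $n$ rows of $L$, so $K=(\mathbf 0,\,I)$. Only the first row of $U$ is nonzero. Hence $KU=0$ and (4) holds.

Both parts of the theorem are now visible. For (a), we have $\mu'+\alpha_i'=y_i+z_i$, so each sweep gives a fresh draw from $N(\mathbf y,I)$. For (b), the choice $\mathbf v=(-1,1,\dots,1)^T$ gives $\mathbf v^TL\boldsymbol\beta=\sum\alpha_i$, and

$$\sum_{i=1}^n\alpha_i'=\sum_{i=1}^n\alpha_i-\sqrt n\,z_0+\sum_{i=1}^n z_i .$$

This is a random walk with step variance $2n=\mathbf v^TD\mathbf v$.

## 5 Summary

For a rank deficient Gaussian linear model with known variance and a flat prior, both conclusions of the Gelfand–Sahu theorem come from multiplying the equation for one sweep on the left. Under condition (4), multiplying by $X_1L^{-1}$ removes the previous state and leaves the embedded posterior. Multiplying by a null vector of $X$ removes the data and leaves a random walk.
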